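\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\cnt}{\operatorname{cnt}}
\newcommand{\nxt}{\operatorname{next}}

\begin{document}
\title{Gap Rules in the Ad Types Problem:\\
A Truthful Approximation Scheme and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ad Types Problem, ads of $k$ types are assigned to the $n$ slots of a feed. Each type has a public non-increasing discount curve, and a $k\times k$ matrix of gap rules says how far apart ads must be. The best known exact algorithm is a dynamic program that takes $O(k\cdot n^{2k+1})$ time. We show that an arbitrarily small loss in welfare removes $k$ from the exponent of $n$. For every gap matrix and every $0<\epsilon\le 1/2$, we give a deterministic incentive-compatible auction that obtains a $1-\epsilon$ fraction of the optimal welfare. Once the bids are sorted, it computes the allocation and all prices in $(k/\epsilon)^{O(k^4)}\cdot n^{1+o(1)}$ time. The first factor drops to $(k/\epsilon)^{O(k)}$ if the matrix has a constant number of distinct entries.

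We also show that some loss is necessary, under standard complexity assumptions. The Strong Exponential Time Hypothesis rules out exact algorithms with running time $O(n^{2k-11-\delta})$ for every fixed $k\ge7$ and $\delta>0$, so the exponent of the dynamic program is optimal up to an additive constant. Even when the rules concern only adjacent slots, the exact problem is W[2]-hard in $k$, and the Exponential Time Hypothesis rules out approximation schemes with running time $f(k)\cdot(n/\epsilon)^{o(k)}$.
\end{abstract}

\section{Introduction}

A position auction \cite{V07,EOS07} sells an ordered list of slots whose value decays at the same rate for every advertiser. Content feeds depart from this model in two ways. Videos, links and banners lose their effect at different rates as the user scrolls, and the platform insists on space between certain ads. Colini-Baldeschi, Mestre, Schrijvers and Wilkens \cite{CMSW} introduced the \emph{Ad Types Problem} to capture both features. Each of $k$ ad types has its own discount curve over $n$ slots, and an ad of type $\theta$ bars type $\eta$ from the following $G_{\theta\eta}$ slots.

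Without gap rules this is an assignment problem, which they solve and price in $O(n^2(k+\log n))$ time. With gap rules, they show that it is NP-hard to approximate within $k^{1-\epsilon}$, and they give an exact algorithm that runs in $O(k\cdot n^{2k+1})$ time. Their hardness proof gives every ad its own type, whereas a feed has many slots and few ad formats. It therefore leaves open the basic question about the full model: \emph{is there a good incentive-compatible auction with gap rules whose running time is a fixed polynomial in $n$, times a function of $k$?}

The dynamic program remembers two numbers per type, namely how many ads have been shown and where the last one was. It is natural to try to round them. Counts can be rounded by standard methods, but positions are fragile.

\begin{example}
There is one video ad and one link ad, each with bid $\$1$, and a video bars links from the next $g$ slots. The video has discount $1$ in slot $1$ and $0$ afterwards. The link has discount $1$ up to slot $g+2$ and $0$ afterwards. Using slots $1$ and $g+2$ yields $\$2$. If the gap is rounded up by a single slot, the optimum falls to $\$1$, no matter how large $g$ is. If it is rounded down, the allocation we compute may break the rule.
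\end{example}

In this paper we answer the question for both approximate and exact welfare maximization. We give a deterministic incentive-compatible auction that obeys all gap rules, loses at most an $\epsilon$ fraction of the welfare, and runs in $f(k,\epsilon)\cdot n^{1+o(1)}$ time. The gap matrix need not be symmetric or satisfy a triangle inequality, and the discount curves may drop abruptly. The main idea is that, after we delete a small fraction of the ads, any chain of ads that invokes one gap length many times must contain a proportionate amount of unused space. Rarely used gaps can then be tracked exactly, while the unused space pays for rounding the others.

For exact welfare maximization the answer is negative under standard assumptions. In fact, the Strong Exponential Time Hypothesis (SETH) implies that the right exponent is $2k\pm O(1)$. In this sense, both of the numbers that the dynamic program stores per type are needed.

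\subsection{Related Work}

\paragraph{Ad Auctions.}
The closest work is \cite{CMSW}, and we know of no later improvement of its bounds for general gap rules.\footnote{Section 4 of the July 2019 version of \cite{CMSW} calls the problem fixed parameter tractable in $k$. What is proved there is a polynomial bound for each fixed $k$. Theorem~\ref{thm:adjacent} shows that fixed-parameter tractability in the usual sense fails unless $\mathrm{FPT}=\mathrm{W}[2]$.} Elzayn et al.\ \cite{ECLS} study equilibria of auctions with type-specific discounts. Other models of advertising in a feed \cite{IMV14,ZSG25} let ads affect how far the user scrolls. Recent papers give truthful constant-factor approximations for ads with nearest-neighbor spatial externalities \cite{AWZ26} and for position auctions with a capacity constraint \cite{BBCK26}.

\paragraph{Separation Constraints.}
Pairwise separations between $k$ classes also arise in uniform channel assignment. Fiala et al.\ \cite{FGKKK} encode solutions as walks in a state graph, and show that minimizing the span is fixed-parameter tractable in $k$ and the largest separation. Our scheme needs no bound on the separations. Our hardness result shows that their parameters do not suffice for the exact Ad Types Problem, unless $\mathrm{FPT}=\mathrm{W}[2]$.

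\paragraph{Techniques.}
Deleting periodic windows is the shifting technique of Baker \cite{B94} and Hochbaum and Maass \cite{HM85}. Keeping one solution per rounded count vector is standard for approximate Pareto sets \cite{PY00}, and Lampis \cite{L14} rounds counts along a tree to obtain parameterized approximation schemes. Incentive compatibility comes from the maximal-in-range principle \cite{NR07}, and we use the reserve-price formula of \cite{CMSW}. Our lower bounds test consistency with Behrend's average-free sets \cite{B46}, as Abboud et al.\ \cite{ABHS19} do for Subset Sum. The new ingredients are the rounding of positions (Lemmas~\ref{lem:chain} and~\ref{lem:round}) and a gadget in which one ad type stores two independent numbers (Section~\ref{ss:general}).

\subsection{Contributions}

Let $h\le k^2$ be the number of distinct entries of the gap matrix. Throughout, $n\ge2$, $0<\epsilon\le1/2$, logarithms are binary, and
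\[
 S=\left(\frac{k\log n}{\epsilon}\right)^{h\min\{h,k\}}.
\]
\begin{itemize}
\item {\bf Allocation.} From $G$, $n$ and $\epsilon$ alone, we build a graph of size $S^{O(k)}$ whose paths describe feasible layouts of the feed. For all values and all non-increasing discount curves, one of these layouts achieves a $1-\epsilon$ fraction of the optimum (Theorem~\ref{thm:menu}).

\item {\bf Pricing.} This gives a deterministic incentive-compatible auction, which also supports advertiser-specific reserve prices. After sorting the bids, the allocation and all prices take $n\cdot S^{O(k)}\le(k/\epsilon)^{O(k^4)}n^{1+o(1)}$ time (Theorem~\ref{thm:auction}).

\item {\bf Lower Bounds.} Under SETH, the exponent of $n$ for exact welfare maximization is $k\pm O(1)$ for rules on adjacent slots and $2k\pm O(1)$ for general rules (Theorems~\ref{thm:adjacent} and~\ref{thm:general}). Under the Exponential Time Hypothesis (ETH), our exponent $O(k)$ of $1/\epsilon$ for bounded $h$ cannot be made $o(k)$, already for $h=2$.
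\end{itemize}
For unbounded $h$ we leave the best exponent of $1/\epsilon$ open between linear and quartic in $k$. We have not tried to make the constants practical.

\section{Preliminaries}

In this section we recall the facts about auctions that we need, define the problem, and fix a way to round integers. Running times count arithmetic operations.

\subsection{Auction Theory}

Each ad belongs to a different advertiser $i$, whose only private information is a value per conversion. Fix the other bids, and let $x_i(z)$ be the discount that $i$ receives when bidding $z$, with $x_i(z)=0$ if the ad is not shown. By Myerson's lemma \cite{M81}, if $x_i$ is always non-decreasing, then charging
\begin{equation}\label{eq:myerson}
 b_i\,x_i(b_i)-\int_0^{b_i}x_i(z)\,dz
\end{equation}
for the bid $b_i$ makes truthful bidding a dominant strategy with non-negative utility. We call such an auction \emph{incentive compatible}. A \emph{reserve price} $\rho_i\ge0$ excludes $i$ whenever $b_i<\rho_i$.

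\subsection{The Ad Types Problem}

The slots are $[n]=\{1,\dots,n\}$. Each of the $k$ types $\theta$ has discounts $\alpha^{(\theta)}_1\ge\dots\ge\alpha^{(\theta)}_n\ge0$ and ads of values $v^{(\theta)}_1\ge v^{(\theta)}_2\ge\dots\ge0$. We pad both sequences with zeros. The gaps $G_{\theta\eta}$ are integers between $0$ and $n$. We write $d_{\theta\eta}=G_{\theta\eta}+1$ for the required distance, and $\DD$ for the set of these distances, so $|\DD|=h$.

A \emph{layout} $w$ gives each slot a type or leaves it empty. It is \emph{feasible} if $t-s\ge d_{\theta\eta}$ whenever slots $s<t$ have types $\theta$ and $\eta$. Emptying a slot preserves feasibility. The best way to fill a layout is to show the ads of each type in order of value, leaving surplus slots empty. We write $SW(w)$ for the resulting welfare, that is, the sum of value times discount over the ads shown. The problem is to maximize $SW(w)$ over feasible layouts. We refer to the occupied slots of a layout as its ads.

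Let $\cnt_\theta(w,t)$ be the number of ads of type $\theta$ in the first $t$ slots, and let $\cnt(w,t)$ be the vector of these counts. Vectors are compared coordinatewise.

\begin{lemma}\label{lem:dom}
If $0\le\lambda\le1$ and $\cnt(w',t)\ge\lambda\cnt(w,t)$ for all $t$, then $SW(w')\ge\lambda\,SW(w)$.
\end{lemma}
\begin{proof}
Writing each value and each discount as a telescoping sum gives
\[
SW(w)=\sum_\theta\sum_{t=1}^n\sum_{q\ge1}
\big(\alpha^{(\theta)}_t-\alpha^{(\theta)}_{t+1}\big)
\big(v^{(\theta)}_q-v^{(\theta)}_{q+1}\big)\min\{q,\cnt_\theta(w,t)\}.
\]
The coefficients are non-negative, and $\min\{q,\lambda c\}\ge\lambda\min\{q,c\}$.
\end{proof}

\subsection{Rounding Integers}

For an integer $M\ge1$, let $F_M$ be the set of numbers $i2^e$ with integers $0\le i\le2M$ and $e\ge0$. It has $O(M\log n)$ elements in $[0,n]$. Let $\lfloor x\rfloor_M$ and $\lceil x\rceil_M$ be the integer $x\ge0$ rounded down and up to $F_M$. Then
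\[
(1-1/M)x\le\lfloor x\rfloor_M\le x\le\lceil x\rceil_M\le(1+1/M)x.
\]
Indeed, $x\in F_M$ if $x\le 2M$, and if $M2^e\le x<2M2^e$ we can round to a multiple of $2^e\le x/M$.

\section{An Approximation Scheme for Gap Rules}

In this section we construct a family of layouts that is small enough to optimize over exactly, and rich enough to approximate every feasible layout. We then turn it into an auction (Section~\ref{ss:prices}).

A \emph{menu} consists of cut points $0=\gamma_0<\gamma_1<\dots<\gamma_p=n$ and a directed multigraph with layers $0,\dots,p$, where layer $0$ is a single source. Each arc goes from some layer $j-1$ to layer $j$, and is labeled with contents for the slots $\gamma_{j-1}+1,\dots,\gamma_j$. We require two properties:
\begin{enumerate}
\item Every path from the source to layer $p$ spells a feasible layout. We say that this layout is \emph{on the menu}.
\item All paths from the source to a given vertex contain the same number of ads of each type.
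\end{enumerate}

\begin{theorem}\label{thm:menu}
Given $G$, $n$ and $\epsilon$, we can deterministically compute, in $n\cdot S^{O(k)}$ time, a menu with $S^{O(k)}$ vertices and arcs that has the following property. For every feasible layout $w$ there is a layout $w'$ on the menu with
\[
\cnt(w',t)\ge(1-\epsilon)\cnt(w,t)\qquad\text{for all }t\in[n].
\]
\end{theorem}

The proof transforms $w$ in three steps. We delete a few ads to create slack (Section~\ref{ss:slack}), use the slack to round positions (Section~\ref{ss:positions}), and round counts (Section~\ref{ss:menu}). The algorithm itself never needs to know $w$.

\subsection{Creating Slack}\label{ss:slack}

Set
\[
L=\left\lceil\frac{4hk(1+\ln n)}{\epsilon}\right\rceil,\qquad
C=(3L)^{\min\{h,k\}},\qquad K=2hC.
\]
For each $d\in\DD$, choose a residue modulo $Ld$. A \emph{$d$-window} is an interval of $2d$ consecutive integers whose first element has this residue. A feasible layout is \emph{thinned} if, for some choice of the residues, it has no ad in any window.

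\begin{lemma}\label{lem:thin}
For every feasible $w$ there is a thinned $\tilde w$ with $\cnt(\tilde w,t)\ge(1-\epsilon/2)\cnt(w,t)$ for all $t$.
\end{lemma}
\begin{proof}
Choose the residues uniformly at random and delete the ads that lie in windows. Each ad is deleted with probability at most $2h/L$. Give the $q$th ad of each type weight $1/q$. The total weight is at most $k(1+\ln n)$, so some choice of residues deletes weight at most $\epsilon/2$. Each of the first $Q$ ads of a type has weight at least $1/Q$. Hence at most $\epsilon Q/2$ of them are deleted, for every $Q$.
\end{proof}

A \emph{chain} in a feasible layout is a non-empty sequence of its ads in increasing order of slots. Two successive members of the chain form a \emph{link}. If they have types $\theta,\eta$ and slots $s<t$, the link has \emph{length} $d_{\theta\eta}$ and \emph{slack} $t-s-d_{\theta\eta}\ge0$.

A chain can jump over a $d$-window without slack by using a longer link. The next lemma limits what such jumps can achieve.

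\begin{lemma}[Slack lemma]\label{lem:chain}
In a thinned layout, a chain with total slack at most $\sigma$ has at most $C(1+\sigma/d)$ links of length $d$, for each $d\in\DD$.
\end{lemma}
\begin{proof}
Fix $d$, and call a chain \emph{taut} if each of its links has slack less than $d$. The \emph{depth} of a chain is the smaller of its number of distinct types and its number of distinct link lengths. We claim that a taut chain of depth at most $j$ has at most $(3L)^j-1$ links of length at least $d$.

We use induction on $j$. A chain of depth $0$ has no links. For the inductive step we may assume that the chain has a link of length at least $d$. Let its longest link go from type $\theta$ to type $\eta$ and have length $D\ge d$. Successive ads of the chain are less than $D+d\le2D$ apart, so no $D$-window fits between them. The whole chain therefore lies between two consecutive $D$-windows, and is covered by $L$ disjoint intervals of $D$ slots each.

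Consider the part of the chain in one interval. It has no link of length $D$, and by feasibility no ad of type $\theta$ in it precedes an ad of type $\eta$. If $\theta\ne\eta$, we can cut this part into a first piece without $\theta$ and a second piece without $\eta$. If $\theta=\eta$, it has at most one ad of that type, and we cut just before and just after this ad. In total we obtain at most $3L$ non-empty pieces. Each piece is a single ad, or it misses both a type and a link length of the original chain. So each piece is taut and has depth at most $j-1$. Counting also the links between pieces, we get at most $3L((3L)^{j-1}-1)+3L-1=(3L)^j-1$ links of length at least $d$. This proves the claim.

A chain with total slack at most $\sigma$ has $s\le\sigma/d$ links with slack at least $d$. Removing them leaves $s+1$ taut chains of depth at most $\min\{h,k\}$. So the chain has at most $(s+1)(C-1)+s\le C(1+\sigma/d)$ links of length $d$.
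\end{proof}

\subsection{Rounding Positions}\label{ss:positions}

Define the set of \emph{checkpoints}
\[
\Gamma=\{n\}\cup\left([n]\cap
\Big\{1+\sum_{d\in\DD}c_d\,d+f\;:\;c_d\in\{0,\dots,2C\},\ f\in F_{4K^2}\Big\}\right).
\]
It contains $1$, and $|\Gamma|=O((2C+1)^hK^2\log n)=S^{O(1)}$. For $d\in\DD$, put $g_d=\lceil d/(2K)\rceil$ and
\[
\nxt_d(s)=\min\{t\ge s+d\;:\;t\in\Gamma\text{ or $t$ is a multiple of }g_d\}.
\]
A layout is \emph{coarse} if $t\ge\nxt_{d_{\theta\eta}}(s)$ whenever slots $s<t$ have types $\theta$ and $\eta$. Coarse layouts are feasible. The next lemma shows that a thinned layout can be made coarse without moving any ad to a later slot.

\begin{lemma}[Rounding lemma]\label{lem:round}
For every thinned $\tilde w$ there is a coarse $\hat w$ such that $\cnt(\hat w,\gamma(t))\ge\cnt(\tilde w,t)$ for all $t\in[n]$, where $\gamma(t)$ is the last checkpoint that is at most $t$.
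\end{lemma}
\begin{proof}
Let the ads of $\tilde w$ have slots $t_1<t_2<\cdots$ and types $\theta_1,\theta_2,\dots$. We place them in the same order and as early as the rounded rules allow:
\[
s_1=1,\qquad s_i=\max_{j<i}\ \nxt_{d_{\theta_j\theta_i}}(s_j).
\]
The $s_i$ are strictly increasing. It suffices to find, for each $i$, a checkpoint $\gamma$ with $s_i\le\gamma\le t_i$.

Fix $i$. Following the maximizers backwards gives a chain $1=i_0<i_1<\dots<i_m=i$ of $\tilde w$, with link lengths $\ell_1,\dots,\ell_m$, such that $s_{i_j}=\nxt_{\ell_j}(s_{i_{j-1}})$. Put $y_j=1+\ell_1+\dots+\ell_j$ and $\sigma=t_i-y_m$. As $t_1\ge1$, the total slack of the chain is at most $\sigma$, and in particular $\sigma\ge0$. By Lemma~\ref{lem:chain}, each length greater than $\sigma$ occurs at most $2C$ times, and
\begin{equation}\label{eq:budget}
\sum_{j=1}^m\min\{\ell_j,\sigma\}
\le\sum_{d\in\DD}C(1+\sigma/d)\min\{d,\sigma\}\le2hC\sigma=K\sigma.
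\end{equation}

We first show that checkpoints are dense near every $y_j$:
\begin{equation}\label{eq:dense}
\text{for each integer }z\in[y_j,\,y_j+\sigma/2],\text{ there is a checkpoint in }
\Big[z,\,z+\frac{\sigma}{2K}\Big].
\end{equation}
Write $z=1+H+f$, where $H$ is the sum of those lengths among $\ell_1,\dots,\ell_j$ that exceed $\sigma$. By \eqref{eq:budget}, $0\le f\le K\sigma+\sigma/2\le2K\sigma$. So the number $1+H+\lceil f\rceil_{4K^2}$ lies in $[z,z+\sigma/(2K)]$. It is at most $y_j+\sigma\le t_i\le n$, and $H$ uses each length at most $2C$ times. It is therefore a checkpoint, which proves \eqref{eq:dense}.

Next we show by induction on $j$ that
\begin{equation}\label{eq:error}
0\le s_{i_j}-y_j\le\frac1{2K}\sum_{j'=1}^{j}\min\{\ell_{j'},\sigma\}\le\frac\sigma2.
\end{equation}
The last inequality follows from \eqref{eq:budget}, and the case $j=0$ is trivial. For $j\ge1$, the integer $z=s_{i_{j-1}}+\ell_j$ lies in $[y_j,y_j+\sigma/2]$ by induction. Rounding $z$ up to a checkpoint adds at most $\sigma/(2K)$, by \eqref{eq:dense}. Rounding it up to a multiple of $g_{\ell_j}$ adds at most $g_{\ell_j}-1<\ell_j/(2K)$. Since $s_{i_j}$ is the smaller of the two results, \eqref{eq:error} follows.

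Finally, \eqref{eq:error} lets us apply \eqref{eq:dense} with $j=m$ and $z=s_i$. This gives a checkpoint between $s_i$ and $y_m+\sigma=t_i$.
\end{proof}

The advantage of coarse layouts is that they can be generated with little memory.

\begin{lemma}\label{lem:states}
In $n\cdot S^{O(k)}$ time we can build a \emph{state graph} with layers $0,\dots,n$ of $S^{O(k)}$ vertices each, in which every arc is labeled with the content of one slot, and the paths from the single vertex of layer $0$ to layer $n$ spell exactly the coarse layouts.
\end{lemma}
\begin{proof}
The state after slot $t$ is the vector $r$ in which $r_\eta\ge t+1$ is the first slot where the rounded rules permit type $\eta$. Initially $r=(1,\dots,1)$. Leaving slot $t+1$ empty replaces each $r_\eta$ by $\max\{r_\eta,t+2\}$. Showing type $\theta$ there is allowed exactly when $r_\theta=t+1$, and it replaces each $r_\eta$ by $\max\{r_\eta,\nxt_{d_{\theta\eta}}(t+1)\}$.

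In a reachable state after slot $t$, each $r_\eta$ is $t+1$, a checkpoint, or a multiple of some $g_d$ in $(t,t+d+g_d)$. This leaves at most $1+|\Gamma|+h(2K+2)=S^{O(1)}$ choices per coordinate. We generate the reachable states layer by layer.
\end{proof}

\subsection{Building the Menu}\label{ss:menu}

Let $\gamma_1<\dots<\gamma_p$ be the checkpoints, and let $\gamma_0=0$. \emph{Block} $j$ consists of the slots $\gamma_{j-1}+1,\dots,\gamma_j$. Set $\Delta=\lceil\log n\rceil$ and $M=\lceil2(p+\Delta)/\epsilon\rceil$. For a path $P$ of the state graph, let $\cnt(P)$ be its vector of type counts. The \emph{signature} of $P$ consists of its first state, its last state, and the coordinatewise rounding $\lfloor\cnt(P)\rfloor_M$.

Algorithm~\ref{alg:menu} computes a short list of paths across each block, and then connects the lists. When it rounds a cumulative count down, it also removes the surplus ads, so that the counts stored in the menu are exact. This will matter for incentives.

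\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $G$, $n$, $\epsilon$.
\ENSURE A menu whose vertices are triples (layer, state, count vector).
\STATE Build $\Gamma$ and the state graph. Create the source $(0,\mathbf 1,\mathbf 0)$.
\FOR{$j=1,\dots,p$}
 \STATE Form a binary tree of height at most $\Delta$ whose leaves are the slots of block $j$ in order.
 \STATE At each leaf, list all arcs of the state graph for that slot.
 \STATE At each internal node, from the bottom up, form all concatenations of a path listed at the left child and a path listed at the right child with matching endpoints. List one path per signature.
 \FOR{each menu vertex $(j-1,r,c)$ and each path $P$ in the root list that starts at $r$}
  \STATE Let $r'$ be the last state of $P$, and let $c'=\lfloor c+\cnt(P)\rfloor_M$.
  \STATE Add an arc from $(j-1,r,c)$ to $(j,r',c')$. Label it with the contents of $P$, keeping only the first $c'_\theta-c_\theta$ ads of each type $\theta$.
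 \ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Building the menu.}\label{alg:menu}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
Every count vector $c$ in the menu has coordinates in $F_M$. Hence $c\le c'\le c+\cnt(P)$, and the labels are well defined. Every path to $(j,r,c)$ contains exactly $c_\theta$ ads of type $\theta$. Every path to layer $p$ spells a coarse layout with some ads removed, which is feasible. So the output is a menu.

Since $M=S^{O(1)}$, there are $S^{O(k)}$ rounded count vectors. Thus every list, and the menu itself, has size $S^{O(k)}$. The trees have $O(n)$ nodes in total. We store a concatenation as two pointers, together with its endpoints and exact counts, so each node takes $S^{O(k)}$ time. Writing out a label takes $O(n+k)$ time. The total is $n\cdot S^{O(k)}$.

It remains to prove the guarantee. Let $\beta=1-1/M$. If $P$ and $P'$ have the same signature, then $\cnt(P')\ge\beta\cnt(P)$. By induction on the height of the tree, for every path $P$ across a block, the root list has a path $P'$ with the same endpoints and $\cnt(P')\ge\beta^\Delta\cnt(P)$.

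Given $w$, take $\tilde w$ from Lemma~\ref{lem:thin} and $\hat w$ from Lemma~\ref{lem:round}. Cut the path of $\hat w$ at the checkpoints, and replace each part $P$ by such a $P'$. This selects a path of the menu. Let $w'$ be its layout. Each layer loses at most one further factor $\beta$, so by induction on $j$,
\[
\cnt(w',\gamma_j)\ge\beta^{\Delta+j}\cnt(\hat w,\gamma_j)\ge(1-\epsilon/2)\cnt(\hat w,\gamma_j).
\]
For every $t\in[n]$ we conclude that
\[
\cnt(w',t)\ge\cnt(w',\gamma(t))\ge(1-\epsilon/2)\cnt(\tilde w,t)\ge(1-\epsilon)\cnt(w,t).\qedhere
\]
\end{proof}

\subsection{Computing the Allocation and Prices}\label{ss:prices}

An approximation algorithm need not admit incentive-compatible prices. Ours does, because the menu is fixed before the bids are seen and we optimize over it exactly.

\begin{theorem}\label{thm:auction}
For every gap matrix and every $0<\epsilon\le1/2$, there is a deterministic incentive-compatible auction that obtains at least $1-\epsilon$ times the optimal welfare. With reserve prices, the guarantee is relative to the optimum over the ads that meet their reserves. After sorting the bids, the allocation and all prices are computed in time
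\[
n\cdot S^{O(k)}\ \le\ (k/\epsilon)^{O(kh\min\{h,k\})}\cdot n\,e^{\sqrt{\log n}}.
\]
\end{theorem}
\begin{proof}
Discard the ads that bid below their reserves, and build the menu. By the second property of a menu, each occupied slot in the label of an arc has a rank $q$ within its type that does not depend on the path leading to the arc. This slot receives the $q$th highest bid of the type. So each arc has a well-defined weight, computable in $O(n+k)$ time, and the weight of a path is the reported welfare of its layout. We allocate according to a maximum-weight path from the source to layer $p$. Theorem~\ref{thm:menu} and Lemma~\ref{lem:dom} give the welfare guarantee.

Fix an advertiser $i$ and the other bids. For every bid $z\ge\rho_i$, we maximize the reported welfare over the same finite set of allocations: those that put eligible ads into distinct slots of their own types in some layout on the menu. The maximum $W_i(z)$ is a maximum of affine functions of $z$, and $x_i(z)$ is the slope of one that attains it. So $x_i$ is non-decreasing, and since it vanishes below $\rho_i$, the price \eqref{eq:myerson} for $b_i\ge\rho_i$ equals
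\[
b_i\,x_i(b_i)-W_i(b_i)+W_i(\rho_i).
\]
This is the pricing rule of \cite{CMSW}, applied to our restricted set of allocations. Ads that are not shown pay nothing, so we need $W_i(\rho_i)$ for at most $n$ advertisers.

Lowering the bid of $i$ to $\rho_i$ moves it from some rank $q_0$ to a rank $q_1\ge q_0$. We find $q_1$ by binary search, treating all ranks beyond $n$ as $n+1$. Ranks $q_0,\dots,q_1-1$ take the bids of their successors, rank $q_1$ takes $\rho_i$, and the other ranks up to $n$ are unchanged. For each arc and type, we precompute prefix sums over its slots of the discount times the bid of rank $q$, and of the discount times the bid of rank $q+1$. Each new arc weight then takes constant time. Thus $W_i(\rho_i)$ takes $S^{O(k)}$ time, and all prices take $n\cdot S^{O(k)}$ time.

For the last bound, use $(\log n)^c\le(2c)!\,e^{\sqrt{\log n}}$ with an integer $c=O(kh\min\{h,k\})$. Since $c=O(k^4)$, we have $(2c)!\le(k/\epsilon)^{O(c)}$.
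\end{proof}

\section{Hardness of Exact Allocation}

In this section we show that the error $\epsilon$ cannot be avoided under standard assumptions. All our instances have $n$ ads per type and values in $\{0,1\}$. Their discounts are integers of size $O(n^2)$, which can be scaled into $[0,1]$.

\subsection{Setting Up the Reductions}

We reduce from \textsc{Cover}. Its input is $\kappa$ groups of $N\ge2$ sets $A_{g,1},\dots,A_{g,N}\subseteq[m]$, and the question is whether we can choose one set per group so that the union is $[m]$. We use two known facts.
\begin{enumerate}
\item[(C1)] \textsc{Cover} is W[2]-hard in $\kappa$, and under ETH it has no $f(\kappa)(N+m)^{o(\kappa)}$-time algorithm for any computable $f$. This holds for Dominating Set \cite{DF95,CHKX06}, which is the case where each group consists of the closed neighborhoods of a graph.
\item[(C2)] Under SETH \cite{IP01}, there is no $N^{\kappa-\delta}m^{O(1)}$-time algorithm for any fixed $\kappa\ge2$ and $\delta>0$. Indeed, as in \cite{PW10}, split the $\nu$ variables of a CNF formula into $\kappa$ groups and list the clauses that each partial assignment satisfies. Then $N=2^{\lceil\nu/\kappa\rceil}$, and the algorithm would decide satisfiability in $2^{(1-\delta/\kappa)\nu}m^{O(1)}$ time (for $\delta<1$).
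\end{enumerate}

It is convenient to pass through an intermediate problem. A \emph{filling instance} has $k$ types, $n$ slots and a gap matrix. In addition, it has a list of allowed types for each slot, rewards $R(\theta,t)\in\{-1,0,1\}$, and quotas $q_\theta\le n$ for some of the types. A \emph{solution} is a feasible layout that gives every slot an allowed type, meets every quota exactly, and has non-negative total reward. We make the rewards monotone by adding a steep common slope, a device that \cite{CMSW} uses for the assignment problem.

\begin{lemma}\label{lem:fill}
In $O(kn+k^2)$ time, a filling instance can be turned into a threshold and an Ad Types instance with the same $k$, $n$ and $G$, such that the optimal welfare reaches the threshold if and only if there is a solution.
\end{lemma}
\begin{proof}
Give type $\theta$ exactly $q_\theta$ ads of value $1$, or $n$ such ads if it has no quota. The remaining ads have value $0$, and we may assume that they are not shown. Let $P=n+1$, and let $Q$ be the sum of the quotas. If $\theta$ is not allowed in slot $t$, set $R'(\theta,t)=-P$. Otherwise set $R'(\theta,t)=R(\theta,t)+P$ if $\theta$ has a quota, and $R'(\theta,t)=R(\theta,t)$ if it does not. As $-P\le R'\le2P$, the discounts
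\[
\alpha^{(\theta)}_t=3P(n+1-t)+R'(\theta,t)
\]
are non-negative and non-increasing. Subtract $3P\binom{n+1}2$ from the welfare of an allocation. If a slot is empty or has a forbidden type, or if a quota is not reached, what remains is at most $n+PQ-P<PQ$. Otherwise it is $PQ$ plus the total reward. So the threshold $3P\binom{n+1}2+PQ$ works.
\end{proof}

The next lemma is a version of Behrend's construction \cite{B46}. It lets a single quota check that many choices agree.

\begin{lemma}\label{lem:codes}
For integers $N\ge2$ and $\lambda,e\ge1$, there are explicit distinct positive integers $y_1,\dots,y_N$, all at most $4e(2\lambda)^eN^{1+2/e}$, such that $y_{x_1}+\dots+y_{x_\lambda}=\lambda y_x$ implies $x_1=\dots=x_\lambda=x$.
\end{lemma}
\begin{proof}
Let $u=\lceil N^{1/e}\rceil\le2N^{1/e}$, and let $z(x)\in\{0,\dots,u-1\}^e$ be the digits of $x-1$ in base $u$. Put
\[
y_x=1+\sum_{j=0}^{e-1}z_j(x)(\lambda u)^j+\|z(x)\|_2^2\,(\lambda u)^e\ \le\ eu^2(\lambda u)^e.
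\]
Adding $\lambda$ of the numbers $y_x-1$ causes no carries out of the lowest $e$ digits in base $\lambda u$. So the equation implies that the vectors $z(x_i)$ have mean $z(x)$ and mean squared norm $\|z(x)\|_2^2$. Their variance is then zero.
\end{proof}

We call $y_x$ the \emph{code} of $x$, and write $\YY$ for the set of codes and $Y$ for the largest code.

\subsection{Rules on Adjacent Slots}

If $G$ has entries in $\{0,1\}$, the rules only forbid certain types from directly following others. For fixed $k$, this case can be solved in $O(n^{k+1})$ time by remembering the current slot, its content and the $k$ counts. The next theorem shows that little more is possible.

\begin{theorem}\label{thm:adjacent}
Consider the Ad Types Problem with gaps and values in $\{0,1\}$.
\begin{enumerate}
\item[(a)] Exact welfare maximization is W[2]-hard in $k$.
\item[(b)] Under SETH, it has no $O(n^{k-7-\delta})$-time algorithm for any fixed $k\ge9$ and $\delta>0$.
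\item[(c)] Under ETH, no algorithm that takes $\epsilon$ as input finds a $(1-\epsilon)$-approximation in $f(k)(n/\epsilon)^{o(k)}$ time, for any computable $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given an instance of \textsc{Cover}, we build a filling instance with $k=\kappa+7$ types and zero rewards. Take codes with $\lambda=m$, and let $B=mY$.

Each type is a transition between two of the three \emph{modes} $0$, $1$ and $E$. For each group there is a \emph{main type}, which goes from $E$ to $E$ and has quota $B$. The other seven types are named after their transitions: $00$, $11$, $10$, $0E$, $1E$, $E0$ and $E1$. Set $G_{\theta\eta}=0$ if $\theta$ ends in the mode where $\eta$ starts, and $G_{\theta\eta}=1$ otherwise. A layout without empty slots is then feasible exactly when it is a walk on the modes.

For $s\in\{0,1\}$, a main type $\theta$ and sets $X_0,X_1\subseteq\{0,\dots,B\}$, the \emph{passage} $\Pi(s,\theta,X_0,X_1)$ consists of $B+2$ slots. Its first slot allows $sE$ and $\bar s\bar s$, where $\bar s=1-s$. Its other slots are numbered $y=0,\dots,B$. Slot $y$ allows $00$ and $11$, allows $\theta$ if $y<B$, and allows $Es'$ if $y\in X_{s'}$. A walk that arrives in mode $\bar s$ stays in that mode and shows no main type. A walk that arrives in mode $s$ chooses $s'\in\{0,1\}$ and $y\in X_{s'}$, shows exactly $y$ ads of type $\theta$, and leaves in mode $s'$.

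The feed consists of the following parts, in order.
\begin{itemize}
\item One slot that allows only $00$.
\item A round for each element $j\in[m]$. For each main type $\theta$, the round has the two passages
\[
\Pi(1,\theta,\emptyset,\YY)\quad\text{and then}\quad
\Pi\big(0,\theta,\YY,\{y_x:j\in A_{\theta,x}\}\big).
\]
The round ends with one slot that allows only $10$.
\item For each main type $\theta$, the passage $\Pi(0,\theta,\{B-my:y\in\YY\},\emptyset)$.
\end{itemize}
In each round, the walk enters mode $E$ in exactly one of the two passages of $\theta$, and so shows $y_x$ ads of type $\theta$ for some $x$. It can switch from mode $0$ to mode $1$ there exactly when $j\in A_{\theta,x}$. A round starts in mode $0$ and must reach mode $1$ before its last slot, so one of the sets chosen in it contains $j$. The quota of $\theta$ says that its $m$ codes sum to $m$ times a code. By Lemma~\ref{lem:codes}, all rounds choose the same set from the group. So a solution gives a cover. Conversely, a cover gives a solution: use its codes everywhere, and switch to mode $1$ in each round at the first opportunity.

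We have $n=O(\kappa m^2Y)$. For fixed $e$ this is $\kappa\,m^{O(1)}N^{1+2/e}$. Now apply Lemma~\ref{lem:fill}. Part (a) follows from (C1) with $e=1$. For (b), we may assume $\delta<1$. Choose $e$ so large that $(1+2/e)(\kappa-\delta)<\kappa$. The reduction takes time near-linear in $n$, so an $O(n^{\kappa-\delta})$-time algorithm contradicts (C2). For (c), the welfare is always an integer of size $O(n^3)$. For a suitable $\epsilon=\Theta(n^{-3})$, a $(1-\epsilon)$-approximation is therefore optimal, and (C1) applies again.
\end{proof}

\subsection{General Gap Rules}\label{ss:general}

In the previous reduction, each main type stores one choice in the number of its ads. With long gaps, it can store a second choice in the position of its latest ad.

\begin{theorem}\label{thm:general}
Under SETH, for every fixed $k\ge7$ and $\delta>0$, the Ad Types Problem with gap rules cannot be solved exactly in $O(n^{2k-11-\delta})$ time, even if all values are in $\{0,1\}$.
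\end{theorem}
\begin{proof}
Let $\tau=k-5\ge2$, and take an instance of \textsc{Cover} with $\kappa=2\tau-1=2k-11$ groups. We build a filling instance with \emph{main types} $0,\dots,\tau-1$, read modulo $\tau$, three helper types $\mathsf p,\mathsf q,\mathsf z$, a \emph{marker} type $\mathsf m$, and a \emph{blank} type. Take codes with $\lambda=2m-1$, and let $B=\lambda Y+1$ and $Z=2B$. Note that $N\le Y<B$.

\paragraph{Zones.}
A \emph{$(\theta,\eta)$-zone} has $Z$ slots, numbered from $1$. Its odd slots allow $\theta$ and $\eta$, except that the first allows only $\theta$ and the last allows only $\eta$. Its even slots allow blanks, and some of them will also allow markers. We will have $G_{\eta\theta}=Z$, so the odd slots must show $x$ ads of type $\theta$ followed by $B-x$ ads of type $\eta$, for some $1\le x<B$. We call $x$ the \emph{reading} of the zone. The last $\theta$ is in slot $2x-1$, and the first $\eta$ is in slot $2x+1$.

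Suppose that $\phi$ is an integer function with $\phi(0)=0$ and $|\phi(x)-\phi(x-1)|\le1$. We can make a zone with reading $x$ earn $\phi(x)$, by giving $\theta$ the reward $\phi(i)-\phi(i-1)$ in slot $2i-1$.

\paragraph{The feed.}
The feed consists of \emph{steps} $i=0,\dots,2m\tau-1$ of $6Z$ slots each. Step $i$ belongs to the main type $\theta=i\bmod\tau$. It has three zones: a $(\mathsf p,\theta)$-zone called the \emph{head}, a $(\mathsf z,\theta)$-zone called the \emph{body}, and a $(\theta,\mathsf q)$-zone called the \emph{tail}. Each zone is followed by $Z$ slots that allow only blanks.

We partition the steps in two ways. There are $2m$ \emph{rounds} of $\tau$ consecutive steps, numbered from $1$. There are also $\tau-1$ \emph{tracks}, which are the residue classes of steps modulo $\tau-1$. Every round contains a step of every main type and a step of every track. We assign one group of the \textsc{Cover} instance to each main type and one to each track.

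The non-zero gaps are the following, for every main type $\theta$:
\begin{gather*}
G_{\theta\mathsf p}=G_{\theta\mathsf z}=G_{\mathsf q\theta}
=G_{\theta\mathsf m}=G_{\mathsf{mp}}=G_{\mathsf{mz}}=Z,\\
G_{\mathsf{pq}}=4Z+1,\qquad
G_{\theta,\theta-1}=(6\tau-10)Z+1,\qquad
G_{\mathsf{mm}}=6\tau Z.
\end{gather*}
The rules in the first line have no effect between different zones. Within a zone they enforce the order described above. They also say that a marker can occupy slot $2x$ of a head or body only if the reading is $x$, and they impose nothing else.

\paragraph{Storing a choice in a track.}
Let step $i$ have main type $\theta$, head reading $x$ and tail reading $x'$. Its last $\mathsf p$ and its first $\mathsf q$ are at distance $4Z+2+2(x'-x)$. So the rule $G_{\mathsf{pq}}$ holds exactly when $x'\ge x$ in every step. The next ad of type $\theta-1$, if any, is in the head of step $i+\tau-1$, which is the next step of the same track. If that head has reading $x''$, the distance from the last $\theta$ of step $i$ is $(6\tau-10)Z+2+2(x''-x')$. So the rules $G_{\theta,\theta-1}$ hold exactly when $x''\ge x'$ for all such pairs of steps. Together, these rules say that the head and tail readings along each track are non-decreasing.

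On each track, let the first head earn its reading, and let the last tail earn minus its reading. The track earns at most $0$, with equality exactly when all its head and tail readings are equal.

\paragraph{Storing a choice in a count.}
A body in rounds $1,\dots,2m-1$ earns $0$ if its reading is in $\YY$, and $-1$ otherwise. A body in round $2m$ earns $0$ if its reading is in $\{B-\lambda y:y\in\YY\}$, and $-1$ otherwise. There are no other rewards. In a solution, therefore, every track and every body earns $0$.

In particular, $x=x'$ in every step. The head and tail then contain $(B-x)+x=B$ ads of the main type between them, whatever number the track stores. So the total number of ads of type $\theta$ is $4mB$ minus the sum of its body readings. We give $\theta$ the quota $(4m-1)B$, which says that these readings sum to $B$. By Lemma~\ref{lem:codes}, this holds exactly when its first $2m-1$ body readings all equal one code $y$ and its last one is $B-\lambda y$.

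\paragraph{Checking the cover.}
Markers are allowed only in the odd rounds. In round $2j-1$, for each $x\in[N]$, we allow a marker
\begin{itemize}
\item in slot $2x$ of a head, if $j$ lies in the $x$th set of the group assigned to its track;
\item in slot $2y_x$ of a body, if $j$ lies in the $x$th set of the group assigned to its main type.
\end{itemize}
A round has $6\tau Z$ slots. So the rule $G_{\mathsf{mm}}$ permits at most one marker per round, and has no effect between different odd rounds. We give the marker the quota $m$, which forces a marker into every odd round.

In a solution, each main type stores a code and each track stores a reading. These select one set from each group, where a track with a reading above $N$ selects an arbitrary set. The marker in round $2j-1$ shows that a selected set contains $j$. So the selected sets form a cover. Conversely, given a cover, set all readings according to the chosen sets. For each $j$, put one marker in round $2j-1$, in a zone whose chosen set contains $j$, and fill all remaining slots with blanks. This layout obeys all lists, gap rules and quotas, and has reward $0$.

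Finally, $n=12m\tau Z=m^{O(1)}N^{1+2/e}$ for fixed $k$ and $e$. As in Theorem~\ref{thm:adjacent}(b), Lemma~\ref{lem:fill} and (C2) with large enough $e$ rule out running time $O(n^{\kappa-\delta})$.
\end{proof}

\end{document}
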